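# A SHORT PROOF OF THE BERTSEKAS–GAFNI THEOREM ON PROJECTION METHODS FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Bertsekas and Gafni [1] proved that the projection method with a small stepsize converges linearly for variational inequalities with operator $A'TA$, where $A$ is linear, $T$ is Lipschitz continuous and strongly monotone, and the constraint set is a nonempty polyhedron in $\mathbf R^n$. We give a short, self-contained proof of their theorem in its full form. The main observation is that each iterate is the feasible point nearest to its predecessor among those with the same image under $A$. It follows that the lengths of successive steps contract, so that existence of a solution, convergence and the linear rate all come from one geometric series. The required case of Hoffman's error bound is proved directly, without duality or active sets.

*Key words:* Projection Methods, Variational Inequalities, Linear Convergence, Error Bounds, Polyhedra.

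## 1. Introduction

Let $X\subset\mathbf R^n$ be a nonempty polyhedron, $A$ an $m\times n$ matrix, and $Y=AX$. The problem studied here is the variational inequality

$$x^*\in X,\qquad (x-x^*)'A'T(Ax^*)\ge 0,\quad \forall\,x\in X, \tag{1}$$

where, for some $L,\lambda>0$ and all $y_1,y_2\in Y$, the mapping $T:\mathbf R^m\to\mathbf R^m$ satisfies

$$|T(y_1)-T(y_2)|\le L|y_1-y_2|, \tag{2}$$

$$[T(y_1)-T(y_2)]'(y_1-y_2)\ge\lambda|y_1-y_2|^2. \tag{3}$$

Primes stand for transposes and $|\cdot|$ for the Euclidean norm. Given a symmetric positive definite matrix $S$, we write $\|w\|=(w'Sw)^{1/2}$, and $P_X^S$ for the projection on $X$ in this norm. The projection method with stepsize $\alpha>0$ is

$$x_{k+1}=F(x_k),\quad x_0\in X,\qquad\text{where}\quad F(x)=P_X^S[x-\alpha S^{-1}A'T(Ax)]. \tag{4}$$

If $A$ is injective and $\alpha$ is small, $F$ is a contraction (see Sibony [12]). Otherwise (1) may have many solutions, and $F$ fixes all of them. Bertsekas and Gafni [1, Proposition 1] showed that for small $\alpha$ the distance to the solution set still contracts, and that the iterates converge linearly to one solution. Their proof rests on a geometric lemma, which they establish by examining the tangent cones of $X$.

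That lemma can be replaced by Hoffman's error bound [5]. This is now the usual route to linear rates for such problems; see Luo and Tseng [7] and, for gradient mappings, Necoara, Nesterov and Glineur [9]. It gives the simplest earlier proof known to us, which has four parts:

1. Show that $Y$ is closed and solve a strongly monotone problem on $Y$, so as to obtain a solution.
2. Prove Hoffman's bound, through finitely many cones indexed by active constraints or through duality [3, 5, 11].
3. Estimate one step to show that the distance to the solution set contracts.
4. Deduce from the decay of this distance that the iterates themselves converge linearly.

Our proof keeps the estimate in part 3, shortens part 2, and replaces parts 1 and 4 by a single observation. Call a set $\{w\in X\mid Aw=y\}$ a *fiber*. The linear term in the problem defining $F(x)$ is constant on fibers, so $F(x)$ is the point of its own fiber nearest to $x$. The estimate in part 3 therefore applies to two consecutive iterates, and no solution is needed in advance. The rest is the classical argument for iterated contractions [10, Section 12.3]. We have not seen this observation used for (4).

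The error bound itself (Lemma 1) is not new. It is a case of Hoffman's theorem, and appears as a property of polyhedral sections in Walkup and Wets [14]. We prove it by moving a nearest point halfway along a limiting null direction, which requires only the Bolzano–Weierstrass theorem. Related shifts along a limiting direction are used by Kager [6], to show that finitely generated cones are closed, and by Bertsekas and Tseng [2], in their study of retractive sets. As in [1], the resulting constant is not explicit; for sharp constants see [11].

Section 2 and the appendix contain the complete proof. Section 3, which is not needed for it, derives the variable metric result of [1] from the same inequality.

## 2. Convergence of the projection method

We use two elementary properties of $P_X^S$. It is nonexpansive in $\|\cdot\|$, and a point $x\in X$ equals $P_X^S(v)$ if and only if $(w-x)'S(v-x)\le0$ for all $w\in X$. By the second property, for every $\alpha>0$ the fixed points of $F$ in $X$ are exactly the solutions of (1). Let $X^*$ be the set of solutions, and for $y\in Y$ let

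$$X(y)=\{w\in X\mid Aw=y\}.$$

The following is the theorem of Bertsekas and Gafni, with the additional conclusion (6).

**Proposition 1.** *Let $X$ be a nonempty polyhedron and let (2) and (3) hold. Then $X^*=X(y^*)$ for some $y^*\in Y$. Let $p(x)$ be the projection of $x$ on $X^*$ in the norm $\|\cdot\|$.*

(a) *There are positive numbers $q(S)$ and $r(S)$, continuous in $S$, such that for all $x\in X$ and $\alpha>0$*

$$\|F(x)-p[F(x)]\|^2\le[1-2\alpha q(S)+\alpha^2r(S)]\,\|x-p(x)\|^2. \tag{5}$$

(b) *There is $\bar\alpha>0$ such that for each $\alpha\in(0,\bar\alpha]$ there is $\beta\in(0,1)$ with the following property. For every $x_0\in X$ the sequence (4) converges to some $x^*\in X^*$, and for all $k\ge0$*

$$\|x_{k+2}-x_{k+1}\|\le\beta\,\|x_{k+1}-x_k\|, \tag{6}$$

$$\|x_k-x^*\|\le\frac{\|x_1-x_0\|}{1-\beta}\,\beta^k. \tag{7}$$

Polyhedrality enters only through the next lemma, which is proved in the appendix.

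**Lemma 1.** *Let $X$ be a nonempty polyhedron. There is $\theta>0$, depending only on $X$ and $A$, such that for all $x\in X$ and $y\in Y$ some $w\in X(y)$ satisfies*

$$|x-w|\le\theta\,|Ax-y|.$$

**Proof of Proposition 1.** If $A=0$, then $F$ is the identity on $X=X^*$ and there is nothing to prove. Otherwise let $\mu$ and $\Lambda$ be the largest eigenvalues of $S$ and $AS^{-1}A'$. Both are positive and continuous in $S$, and $\Lambda$ is the squared spectral norm of $AS^{-1/2}$.

Call a pair $(x,z)$ of points of $X$ *minimal* if $z$ is the point of its own fiber $X(Az)$ nearest to $x$ in $\|\cdot\|$. For such a pair put $d=x-z$ and $g=T(Ax)-T(Az)$. Taking $w$ from Lemma 1 with $y=Az$, we have

$$\|d\|^2\le\|x-w\|^2\le\mu\theta^2|Ad|^2,\qquad |Ad|^2\le\Lambda\|d\|^2. \tag{8}$$

Nonexpansiveness, (2) and (3) give

$$\begin{aligned}\|F(x)-F(z)\|^2&\le\|d-\alpha S^{-1}A'g\|^2\\&=\|d\|^2-2\alpha\,g'Ad+\alpha^2g'AS^{-1}A'g\\&\le\|d\|^2-2\alpha\lambda|Ad|^2+\alpha^2L^2\Lambda|Ad|^2.\end{aligned} \tag{9}$$

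Set $q(S)=\lambda/(\mu\theta^2)$ and $r(S)=L^2\Lambda^2$. By (8) and (9), every minimal pair satisfies, for all $\alpha>0$,

$$\|F(x)-F(z)\|^2\le[1-2\alpha q(S)+\alpha^2r(S)]\,\|x-z\|^2. \tag{10}$$

We obtain (b) by taking $z=F(x)$, and then (a) by taking $z=p(x)$.

(b) Expanding the squared distance in (4) shows that $F(x)$ minimizes

$$\|w-x\|^2+2\alpha\,T(Ax)'Aw$$

over $w\in X$. The second term is constant on each fiber, so *the pair $(x,F(x))$ is minimal.*

Fix a positive $\bar\alpha<2q(S)/r(S)$. For $\alpha\in(0,\bar\alpha]$ the bracket in (10) is less than $1$, hence at most $\beta^2$ for some $\beta\in(0,1)$. Then (10) for the pair $(x_k,x_{k+1})$ gives (6). Summing the geometric series shows that $\{x_k\}$ converges to some $x^*\in X$ and that (7) holds. Since $F$ is continuous on $X$, we have $F(x^*)=x^*$, so $x^*\in X^*$.

(a) By (b) a solution $x^*$ exists; put $y^*=Ax^*$. Condition (1) involves $x^*$ only through $Ax^*$, so $X(y^*)\subset X^*$. Conversely, if $z\in X^*$, adding the inequalities (1) for $x^*$ and $z$, each tested at the other point, gives $[T(Az)-T(y^*)]'(Az-y^*)\le0$. Hence $Az=y^*$ by (3), and $X^*=X(y^*)$.

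Thus *the pair $(x,p(x))$ is minimal.* Since $F$ fixes $p(x)$,

$$\|F(x)-p[F(x)]\|\le\|F(x)-p(x)\|=\|F(x)-F(p(x))\|,$$

and (10) gives (5). ∎

Using only the first inequality of (8) in (9) shows that (b) holds for every $\alpha\in(0,2\lambda/(L^2\Lambda))$ when $A\neq0$. This range does not involve $\theta$. Stepsize conditions of this kind are familiar from convergence results based on co-coercivity [8, 13].

Some form of Lemma 1 is implicit in any proof of (a). Indeed, take $S=I$ and $T(y)=y-y^*$, with $y^*\in Y$ arbitrary. For small $\alpha$, (5) and the triangle inequality give

$$(1-\beta)|x-p(x)|\le|x-F(x)|\le\alpha|A'(Ax-y^*)|,$$

which is an error bound for the fiber $X(y^*)$.

## 3. The method with a variable metric

Let $\mathcal S$ be a set of symmetric matrices with eigenvalues in $[m_1,m_2]$, where $m_1>0$. At iteration $k$ we now use a matrix $S_k\in\mathcal S$ in (4), and we write $s_k$ for the length of $x_{k+1}-x_k$ in the norm of $S_k$.

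The safeguard of [1, Section 4] can be stated as follows. Fix $\rho\in(0,1)$, put $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $s_k\le\rho s_{k_i}$. The matrix $S_{k+1}$ may be chosen freely in $\mathcal S$ if $k$ is one of the $k_i$, and must equal $S_k$ otherwise.

On $\mathcal S$ the function $q$ is bounded away from zero and $r$ is bounded above. Hence, for each sufficiently small $\alpha$, one $\beta\in(0,1)$ serves for all $S\in\mathcal S$ in (6), (7) and (10). Let $\delta_k$ be the Euclidean distance from $x_k$ to $X^*$. Apply (7) to the method with fixed matrix $S_k$ started at $x_k$, and apply (10) to the pair $(x_k,p(x_k))$ for that matrix. This gives, respectively, the two inequalities

$$(1-\beta)\sqrt{m_1}\,\delta_k\le s_k\le2\sqrt{m_2}\,\delta_k. \tag{11}$$

Since $\delta_{k+1}\le\delta_k+s_k/\sqrt{m_1}$, it follows that $s_{k+1}\le Ds_k$ for all $k$, where $D=4\sqrt{m_2/m_1}/(1-\beta)$. If $S_{k+1}=S_k$, then $s_{k+1}\le\beta s_k$ by (6). Therefore

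$$s_k\le D\beta^{\,k-k_i-1}s_{k_i}$$

for $k>k_i$, up to and including $k_{i+1}$.

Choose an integer $M\ge1$ with $D\beta^{M-1}\le\rho$. Then each $k_{i+1}$ exists and is at most $k_i+M$, so $s_k\le D\rho^{\lfloor k/M\rfloor}s_0$ for all $k$. Thus $\{x_k\}$ converges at a geometric rate, and its limit lies in $X^*$ by (11). This establishes the second result of Bertsekas and Gafni [1, Proposition 2].

**Proposition 2.** *Under the assumptions of Proposition 1 there is $\bar\alpha>0$ with the following property. If $\alpha\in(0,\bar\alpha]$ and the matrices $S_k\in\mathcal S$ obey the safeguard above, then $|x_k-x^*|\le C\gamma^k$ for all $k$, for some $x^*\in X^*$, $C>0$ and $\gamma\in(0,1)$.*

## Appendix. Proof of Lemma 1

Write $X=\{x\mid b_i'x\le c_i,\ i=1,\dots,N\}$ and suppose that no $\theta$ works. Then for each $j\ge1$ there are $x_j\in X$ and $y_j\in Y$ such that the point $z_j$ of $X(y_j)$ nearest to $x_j$ in $|\cdot|$ satisfies $|x_j-z_j|>j\,|Ax_j-y_j|$. Thus

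$$x_j=z_j+t_ju_j,\qquad t_j>0,\quad |u_j|=1,\quad |Au_j|<1/j.$$

Passing to a subsequence, we may assume that $u_j\to u$, where $|u|=1$ and $Au=0$. Put

$$w_j=z_j+\tfrac12t_ju,$$

so that $Aw_j=y_j$. For each constraint $i$ there are two cases.

- If $b_i'u\le0$, then $b_i'w_j\le b_i'z_j\le c_i$.
- If $b_i'u>0$, then $\tfrac12b_i'u\le b_i'u_j$ for large $j$, and so $b_i'w_j\le b_i'x_j\le c_i$.

There are finitely many constraints, so $w_j\in X(y_j)$ for all large $j$. But

$$\frac{|x_j-w_j|}{|x_j-z_j|}=\left|u_j-\tfrac12u\right|\to\tfrac12,$$

which contradicts the choice of $z_j$ as the nearest point. ∎

Unlike Hoffman's theorem in its general form (see also [4]), the lemma concerns only points $x$ that already lie in $X$. This is what the second case uses, and it is all that Section 2 needs.
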